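# Homogeneous and Heterogeneous Panels: Short Proofs of the Edgeworth and Gaussian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu, Peng and Yan (2025) base their inference for high-dimensional moving average panels on an Edgeworth expansion for the pooled mean and a Gaussian approximation for the largest individual mean. We give a short proof of each. The expansion, their first main result, is false as printed, for two independent reasons. We prove it, with the printed rate, for the exactly standardized mean whenever the characteristic function of the innovations satisfies $\liminf_{z\to\infty}z^2(1-|\psi(z)|)>0$. We show that this condition is necessary, and determine exactly when the original standardization may be kept. For the Gaussian approximation we obtain a better rate than the printed one, under the lower bound on variances that the original proof also needs. The argument uses the scalar Skorokhod embedding and no high-dimensional central limit theorem.

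## 1 Introduction

Inference on the means of a large panel has to allow for dependence across individuals and over time. Gao, Liu, Peng and Yan (2025; GLPY below) do this through the model

$$
\mathbf x_t=\boldsymbol\mu+\sum_{\ell=0}^\infty \mathbf B_\ell\,\boldsymbol\varepsilon_{t-\ell},\qquad t\in[T], \tag{1}
$$

where the $\mathbf B_\ell$ are $N\times N$ matrices and the entries $\varepsilon_{jt}$ of the $\boldsymbol\varepsilon_t$ are i.i.d. They contrast homogeneity, $\mathbb H_0:\boldsymbol\mu=\mu\mathbf 1_N$, with heterogeneity, $\mathbb H_1$. Two limit theorems carry their analysis:

1. an Edgeworth expansion for the pooled mean under $\mathbb H_0$ (their Theorem 1, which they call their first main result);
2. a Gaussian approximation for the maximum over individuals (their Theorem 5), on which their test of $\mathbb H_0$ is built.

We first discuss the earlier work on each, and then list what this paper adds.

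For the expansion, GLPY use an infinite cumulant series, Hermite polynomials and Fourier inversion of a density. The classical proof for equally weighted sums (Feller, 1971, Chapter XVI) expands the logarithm of the characteristic function near zero and uses Cramér's condition elsewhere. In (1), however, the weights are unequal and may be infinite in number. Angst and Poly (2017) weaken Cramér's condition. The result closest to ours is due to Bobkov (2018). For equal weights, he shows that the order of the Edgeworth error and the growth of $(1-|\psi|)^{-1}$ determine each other up to logarithmic factors.

Our estimate of level sets in frequency adapts an idea from small-ball probability (Halász, 1977; Friedland and Sodin, 2007). Spacing arguments of the same kind give sharp rates for random walks on the circle (Su, 1998; Berkes and Borda, 2018).

For the maximum, GLPY reduce the problem to Theorem 2.5 of Chernozhukov, Chetverikov, Kato and Koike (2022), a high-dimensional central limit theorem proved by Slepian–Stein interpolation. The same four authors (2026) have since found sharp rates for independent vectors. Jirak, Peer and Wu (2026) treat stationary processes, using moments of logarithmically growing order. These works allow far more general data and need long arguments.

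In (1) the innovations have independent coordinates, so we can instead couple one coordinate at a time. Martingale embeddings were used for high-dimensional limit theorems by Eldan, Mikulincer and Zhai (2020). Our treatment of large innovations is a variant of the conditional truncation in Chernozhukov et al. (2026).

This paper makes three contributions.

1. We show by two examples that Theorem 1 of GLPY cannot be proved as printed, and we find necessary and sufficient repairs.
2. We prove the repaired theorem with the printed rate and four moments. The proof consists of Jensen's inequality, one comparison of products and a count of intervals, followed by Esseen's smoothing inequality. It uses no logarithm of a characteristic function, cumulant series or density.
3. We prove Theorem 5 of GLPY, for all rectangles and with a smaller first term. The proof uses no smooth maximum, multivariate Taylor expansion or interpolation. Every result that it cites is a one-dimensional textbook fact.

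Section 2 states the results, Section 3 gives two consequences, and Section 4 concludes. The appendices hold the proofs, which rely on no result proved by GLPY. We do not examine their bootstrap theorems.

**Notations** — We write $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ for minimum and maximum. The imaginary unit is $\mathsf i$, and $I(\cdot)$ is an indicator. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_1$ is the largest absolute column sum. For a vector, $\|\cdot\|_2$ is the Euclidean norm and $|\mathbf x|_\infty=\max_i|x_i|$. Positive constants $c,C$ may change between lines and never depend on $N$ or $T$. With $\Phi$ and $\phi$ the standard normal distribution function and density, put

$$
G_\beta(u)=\Phi(u)+\frac\beta6(1-u^2)\phi(u).
$$

## 2 The Setup and Asymptotic Properties

The two arguments run as follows.

1. *Edgeworth expansion.* The pooled mean is a weighted sum of innovations. We compare its characteristic function, factor by factor, with that of the Gaussian law multiplied by a cubic phase. One subadditive function controls the error on the whole range of integration.
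2. *Gaussian approximation.* We redraw the few large innovations, which makes the truncation error independent of the truncated sum. We then embed each of the $N$ innovation series in its own Brownian motion. All $N$ stopping times are close to $T$, so the sum is close to a Gaussian vector.

Let $\mathbf B=\sum_{\ell\ge0}\mathbf B_\ell$. The first assumption is Assumption 1 of GLPY.

**Assumption 1.**

1. The $\varepsilon_{jt}$ are i.i.d. copies of a variable $\varepsilon$ with $E\varepsilon=0$, $E\varepsilon^2=1$ and $E|\varepsilon|^J<\infty$ for a fixed $J\ge4$. We write $\psi(z)=Ee^{\mathsf iz\varepsilon}$ and $\kappa_3=E\varepsilon^3$.
2. For some $L_N\in[N,N^2]$, both $\sqrt{N/L_N}\sum_\ell\ell\|\mathbf B_\ell\|_2$ and $\sqrt{N/L_N}\,\|\mathbf B\|_1$ are $O(1)$.

### 2.1 Inference under $\mathbb H_0$

Let $S_{NT}=\sum_{i,t}(x_{it}-\mu)$ and

$$
\widetilde S_{NT}=\frac{S_{NT}}{\sigma_x\sqrt{L_NT}},\qquad \sigma_x^2=\lim_{N,T}\frac{ES_{NT}^2}{L_NT}.
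$$

As in GLPY, this definition presupposes that the limit exists and is positive. Denote the distribution function of $\widetilde S_{NT}$ by $F_{NT}$, its third cumulant by $\beta_3$, and its variance by $v_{NT}$. Thus $v_{NT}\to1$. Put

$$
\Delta_r=NT\left(\frac{\|\mathbf B\|_1}{\sqrt{L_NT}}\right)^r\vee\frac1{T^{r/2}}.
$$

Theorem 1 of GLPY asserts, under Assumption 1 alone, that $\beta_3=O(\Delta_3)$, that $\beta_3=0$ when $\kappa_3=0$, and that

$$
\sup_u|F_{NT}(u)-G_{\beta_3}(u)|=O(\Delta_4). \tag{2}
$$

Each of the next two examples satisfies Assumption 1 and violates (2). In both, $L_N=N=T$, $\beta_3=0$, $\Delta_4\asymp T^{-2}$, and the unlisted $\mathbf B_\ell$ vanish.

**Example 1.** Let $\mathbf B_0=\mathbf I$, let $\varepsilon=\pm1$ with equal probabilities, and let $T$ be even. Then $v_{NT}=1$, and $F_{NT}$ jumps at zero by $\binom{T^2}{T^2/2}2^{-T^2}\sim\sqrt{2/\pi}\,T^{-1}$. The left side of (2) is at least half of this jump.

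**Example 2.** Let $\mathbf B_0=\mathbf B_1=\mathbf I$ and $\varepsilon\sim N(0,1)$. Then $ES_{NT}^2=N(4T-2)$, so $\sigma_x^2=4$ and $v_{NT}=1-1/(2T)$. Hence $F_{NT}(1)-\Phi(1)\sim\phi(1)/(4T)$.

The examples correspond to two steps of the original proof. It discards the high frequencies of a Fourier integral without an estimate, and it takes the second cumulant to be exactly one. The first step needs the following condition.

**Assumption 2.** $\liminf_{z\to\infty}z^2\,(1-|\psi(z)|)>0$.

This is weaker than Cramér's condition $\limsup_{z\to\infty}|\psi(z)|<1$. It therefore holds whenever the law of $\varepsilon$ has an absolutely continuous part. It also holds for some discrete laws (Section 3.2).

**Lemma 1.** *Let Assumptions 1.1 and 2 hold. Let $\varepsilon_k$ be i.i.d. copies of $\varepsilon$, and let $a_k$ be finitely or countably many reals with $\sum_ka_k^2=1$. Put $\beta=\kappa_3\sum_ka_k^3$. Then*

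$$
\sup_u\Big|\Pr\Big(\sum_ka_k\varepsilon_k\le u\Big)-G_\beta(u)\Big|\le C\sum_ka_k^4,
$$

*where $C$ depends only on the law of $\varepsilon$.*

**Theorem 1.** *Let Assumption 1 hold, and let $(N,T)\to(\infty,\infty)$.*

1. *We have $\beta_3=O(\Delta_3)$, and $\beta_3=0$ if $\kappa_3=0$.*
2. *Under Assumption 2, the expansion (2) holds for $S_{NT}/\sqrt{\operatorname{Var}(S_{NT})}$, with $\beta_3$ the third cumulant of that statistic. For $\widetilde S_{NT}$ itself,*
$$
\sup_u\Big|F_{NT}(u)-G_{\beta_3}(u)+\frac{v_{NT}-1}{2}\,u\phi(u)\Big|=O\big(\Delta_4+(v_{NT}-1)^2\big), \tag{3}
$$
*and (2) holds if and only if $v_{NT}-1=O(\Delta_4)$.*
3. *If Assumption 2 fails, then (2) fails even for the i.i.d. panel $\mathbf x_t=\mu\mathbf 1_N+\boldsymbol\varepsilon_t$, for which $v_{NT}=1$.*

Neither repair can therefore be weakened. We have added no moments and no restriction on the relative size of $N$ and $T$.

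### 2.2 Inference under $\mathbb H_1$

Let $\mathbf b_{\ell i}$ and $\mathbf b_i$ be the $i$th rows of $\mathbf B_\ell$ and $\mathbf B$.

**Assumption 3.** Uniformly in $N$,

1. $\max_i\sum_{\ell\ge1}\ell\|\mathbf b_{\ell i}\|_2\le C$;
2. $\min_i\|\mathbf b_i\|_2\ge c$.

The first condition is the one displayed in Theorem 5 of GLPY. The second is implicit there. They take the long-run variances to be positive in their Section 2.2, and the central limit theorem and anti-concentration bound cited in their proof both require a uniform lower bound. Some such condition is unavoidable. If $\mathbf B_0=-\mathbf B_1=\mathbf I$, the other coefficients vanish and $\varepsilon$ is Gaussian, then $\mathbf B=\mathbf 0$ and the approximation error does not tend to zero.

Let $\mathbf g\sim N(\mathbf 0,\mathbf B\mathbf B^\top)$. For a random vector $\mathbf X$ in $\mathbb R^N$, define

$$
\rho(\mathbf X)=\sup_A|\Pr(\mathbf X\in A)-\Pr(\mathbf g\in A)|.
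$$

Here $A$ ranges over rectangles, that is, products of closed and possibly unbounded intervals.

**Theorem 2.** *Under Assumptions 1.1 and 3, as $(N,T)\to(\infty,\infty)$,*

$$
\rho\Big(\frac1{\sqrt T}\sum_{t=1}^T(\mathbf x_t-\boldsymbol\mu)\Big)
=O\left(\Big(\frac{(\log N)^5}{T}\Big)^{1/4}+\sqrt{\frac{N^{2/J}(\log N)^{3-2/J}}{T^{1-2/J}}}\right).
$$

The choices $A=(-\infty,u]^N$ and $A=[-u,u]^N$ give Theorem 5 of GLPY for the signed and the absolute maximum. Their bound has the same second term, and its first term is larger by the factor $N^{1/(2J)}$. The first term can be removed altogether by citing Theorem 2(i) of Chernozhukov et al. (2026), so the interest of Theorem 2 lies in its proof.

## 3 Extensions

### 3.1 Individual Means

Lemma 1 also gives the corresponding form of Theorem 3 of GLPY.

**Corollary 1.** *Let Assumptions 1.1, 2 and 3.2 hold, and let $\max_i\sum_\ell\ell^2\|\mathbf b_{\ell i}\|_2^2\le C$. Scale $\sum_t(x_{it}-\mu_i)$ to unit variance, and let $F_i$ and $\beta_{i3}$ be its distribution function and third cumulant. Then*

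$$
\max_i\sup_u|F_i(u)-G_{\beta_{i3}}(u)|=O(T^{-1}),\qquad \max_i|\beta_{i3}|=O(T^{-1/2}).
$$

### 3.2 Discrete Innovations

Take $n$ equal weights. Lemma 1 and Theorem 1.3 show that, given four moments, the one-term Edgeworth expansion has error $O(1/n)$ if and only if Assumption 2 holds. This is the case $p=2$ of Bobkov (2018, Theorem 1.1) without logarithmic factors.

For example, let $\varepsilon$ be proportional to $\pm1\pm\alpha$, with independent fair signs and $\alpha$ badly approximable. Assumption 2 holds by Lemma 6.2 of that paper. The error is therefore $O(1/n)$, whereas its Corollary 7.2 gives $O(\sqrt{\log n}/n)$.

## 4 Conclusion

Both limit theorems become elementary once the panel is written in terms of its scalar innovations. The expansion follows from one inequality for weighted sums, and the approximation of the maximum follows from $N$ scalar couplings. In applications, the variance term in (3) should be kept. When $N\asymp T$, it can be as large as the skewness correction.

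## References

Angst, J. and Poly, G. (2017). A weak Cramér condition and application to Edgeworth expansions. *Electronic Journal of Probability* 22, no. 59.

Berkes, I. and Borda, B. (2018). Berry–Esseen bounds and Diophantine approximation. *Analysis Mathematica* 44, 149–161.

Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley.

Bobkov, S. G. (2018). Central limit theorem and Diophantine approximations. *Journal of Theoretical Probability* 31, 2390–2411.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162, 47–70.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Annals of Statistics* 50, 2562–2586.

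Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Annals of Statistics* 48, 3643–3671.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability* 48, 2494–2524.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Friedland, O. and Sodin, S. (2007). Bounds on the concentration function in terms of the Diophantine approximation. *Comptes Rendus Mathématique* 345, 513–518.

Gao, J., Liu, F., Peng, B. and Yan, Y. (2025). Panel data estimation and inference: homogeneity versus heterogeneity. arXiv:2502.03019.

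Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 197–211.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Jirak, M., Peer, D. and Wu, W. B. (2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 169–187.

Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. *Annals of Statistics* 20, 971–1001.

Su, F. E. (1998). Convergence of random walks on the circle generated by an irrational rotation. *Transactions of the American Mathematical Society* 350, 3717–3741.

# Appendices

Appendix A1 lists the classical results that we use, and Appendix A2 states two auxiliary lemmas. The main proofs are in Appendix A3, and the auxiliary lemmas are proved in Appendix A4.

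## A1 Some Facts

Theorem 1 needs only the first of these facts.

**On Smoothing** (Feller, 1971, Section XVI.3) — Let $F$ be a distribution function with mean zero and characteristic function $\Psi$. The Fourier transform of $G_\beta'$ is $\chi_\beta(z)=e^{-z^2/2}\{1+\beta(\mathsf iz)^3/6\}$. For every $b>0$, Esseen's inequality gives

$$
\sup_u|F(u)-G_\beta(u)|\le\frac1\pi\int_{-b}^b\frac{|\Psi(z)-\chi_\beta(z)|}{|z|}\,dz+\frac{24\sup|G_\beta'|}{\pi b}.
$$

**On Sums** — Let $\varepsilon_k$ be i.i.d. as in Assumption 1.1. The Marcinkiewicz–Zygmund inequality gives $E|\sum_ka_k\varepsilon_k|^J\le C(\sum_ka_k^2)^{J/2}$. By the Berry–Esseen theorem, $T^{-1/2}\sum_{k\le T}\varepsilon_k$ and $N(0,1)$ give any interval probabilities that differ by at most $CT^{-1/2}$.

**On Skorokhod Embedding** (Billingsley, 1995, Theorem 37.7) — Let $\zeta_t$ be i.i.d. with mean zero and finite fourth moment, and let $w$ be a Brownian motion. There are i.i.d. $\tau_t\ge0$ whose partial sums are stopping times, such that $w(\tau_1+\dots+\tau_n)$ has the law of $\zeta_1+\dots+\zeta_n$ for each $n$. Moreover, $E\tau_1=E\zeta_1^2$ and $E\tau_1^2\le4E\zeta_1^4$.

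**On Exponential Bounds** — Let $\tau_t\ge0$ be i.i.d. with $E\tau_1^r\le\frac{r!}2\nu b^{r-2}$ for all integers $r\ge2$. For $x>0$, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives

$$
\Pr\Big(\Big|\sum_{t\le T}(\tau_t-E\tau_t)\Big|>\sqrt{2T\nu x}+bx\Big)\le2e^{-x}. \tag{A.1}
$$

Let $U$ be a convergent continuous martingale with $U_0=0$. For $x,y>0$,

$$
\Pr(|U_\infty|>x,\ \langle U\rangle_\infty\le y)\le2e^{-x^2/(2y)}. \tag{A.2}
$$

This is Markov's inequality for the supermartingales $\exp(\pm\alpha U-\alpha^2\langle U\rangle/2)$ with $\alpha=x/y$.

## A2 Preliminary Lemmas

The first lemma is the Beveridge–Nelson decomposition (Phillips and Solo, 1992), from which GLPY also start.

**Lemma A1.** *There are matrices $\mathbf R_s$ such that*

$$
\sum_{t=1}^T(\mathbf x_t-\boldsymbol\mu)=\mathbf B\sum_{t=1}^T\boldsymbol\varepsilon_t+\sum_{s\le T}\mathbf R_s\boldsymbol\varepsilon_s,
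$$

*and $\sum_s\|\mathbf R_s^\top\mathbf c\|_2\le2\sum_\ell\ell\|\mathbf B_\ell^\top\mathbf c\|_2$ for every $\mathbf c\in\mathbb R^N$.*

The second is a form of the inequality of Nazarov (2003). We prove it by the monotonicity argument of Chernozhukov, Chetverikov and Kato (2015) and Deng and Zhang (2020).

**Lemma A2.** *Let $N\ge3$, and let the rows of $\mathbf B$ be unit vectors. Suppose that $\Pr(|\mathbf X-\mathbf Y|_\infty>V)\le p$, where $V\ge0$ is independent of $\mathbf Y$. Then*

$$
\rho(\mathbf X)\le\rho(\mathbf Y)+C\sqrt{\log N}\;EV+p.
$$

## A3 Proofs of the Main Results

**Proof of Lemma 1.** Put $\delta=\sum_ka_k^4\le1$. By Cauchy–Schwarz, $\beta^2\le\kappa_3^2\delta$. Define

$$
q(z)=1-|\psi(z)|^2=\tfrac12E\big|e^{\mathsf iz(\varepsilon_1-\varepsilon_2)}-1\big|^2\le z^2\wedge1,
\qquad D(z)=\Big(\sum_kq(a_kz)\Big)^{1/2}.
$$

Both $\sqrt q$ and $D$ are even, and they are subadditive by Minkowski's inequality.

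*Step 1: a lower bound for $D$.* The function $q$ has no positive zero. Otherwise it would vanish at all multiples of that zero, contrary to Assumption 2. Also, $q$ is continuous, $q(z)\sim z^2$ at zero, and $q\ge1-|\psi|$. Hence $q(z)\ge cz^2(1+z^2)^{-2}$ on $\mathbb R$. Jensen's inequality with the probability weights $a_k^2$ gives

$$
D(z)^2\ge cz^2\sum_k\frac{a_k^2}{(1+a_k^2z^2)^2}\ge\frac{cz^2}{(1+\delta z^2)^2}.
$$

So, with $K=2/\sqrt c$, every $z\ne0$ satisfies

$$
|z|\le KD(z)\qquad\text{or}\qquad 1/|z|\le K\delta D(z). \tag{A.3}
$$

*Step 2: comparison of products.* Let $\gamma(z)=\exp\{-z^2/2+\kappa_3(\mathsf iz)^3/6\}$. The functions $\psi$ and $\gamma$ are bounded and agree up to $O(z^4)$ at zero. Thus $|\psi(z)-\gamma(z)|\le Cz^4$ on $\mathbb R$. Both have modulus at most $e^{-q(z)/2}$. Put

$$
\Psi(z)=\prod_k\psi(a_kz),\qquad\Gamma(z)=\prod_k\gamma(a_kz)=e^{-z^2/2+\beta(\mathsf iz)^3/6}.
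$$

Exchange the factors one at a time, passing to the limit if there are infinitely many. This gives

$$
|\Psi(z)-\Gamma(z)|\le\sum_kCa_k^4z^4\prod_{l\ne k}e^{-q(a_lz)/2}\le C\delta z^4e^{-D(z)^2/2},
$$

where the omitted factor costs at most $e^{1/2}$ because $q\le1$. We also have $|\Psi-\Gamma|\le2e^{-D^2/2}$. Use the first bound in the first case of (A.3), and the second bound in the second case. In both cases,

$$
\frac{|\Psi(z)-\Gamma(z)|}{|z|}\le C\delta\,(1+D(z))^3e^{-D(z)^2/2}. \tag{A.4}
$$

*Step 3: integration.* For an integer $n\ge1$, let $\mathcal E_n=\{z:|z|\le1/\delta,\ D(z)\le n\}$. If $z,z'\in\mathcal E_n$, then $D(z-z')\le2n$. By (A.3), either $|z-z'|\le2Kn$ or $|z-z'|\ge1/(2Kn\delta)$.

Cover $[-1/\delta,1/\delta]$ by at most $4Kn+1$ half-open intervals of length $1/(2Kn\delta)$. Each meets $\mathcal E_n$ in a set of diameter at most $2Kn$. So $\mathcal E_n$ has measure at most $Cn^2$, and (A.4) yields

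$$
\int_{-1/\delta}^{1/\delta}\frac{|\Psi(z)-\Gamma(z)|}{|z|}\,dz\le C\delta\sum_{n\ge1}n^2(1+n)^3e^{-(n-1)^2/2}\le C\delta.
$$

Finally, $|e^{\mathsf ix}-1-\mathsf ix|\le x^2/2$ gives $|\Gamma(z)-\chi_\beta(z)|\le C\delta z^6e^{-z^2/2}$. Esseen's inequality with $b=1/\delta$ proves the lemma. ∎

Under Cramér's condition, even the count in Step 3 is unnecessary. In that case $q(z)\ge cz^2/(1+z^2)$, and Jensen's inequality gives $D(z)^2\ge cz^2/(1+|z|)$ for $|z|\le1/\delta$. One can then integrate (A.4) directly.

**Proof of Theorem 1.** Write $v=v_{NT}$.

(1). By Lemma A1, $\widetilde S_{NT}=\sum_k a_k\varepsilon_k$ with $k=(j,s)$ and $a_k=a_k'+a_k''$. The $a'_k$ come from $\mathbf B$. At most $NT$ of them are nonzero, and each has modulus at most $\|\mathbf B\|_1/(\sigma_x\sqrt{L_NT})$. The $a_k''$ come from the $\mathbf R_s$. Taking $\mathbf c=\mathbf 1_N$ and using Assumption 1.2, we get $\sum_k(a_k'')^2=O(1/T)$. Therefore

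$$
\sum_k|a_k|^r\le2^{r-1}\Big\{\sum_k|a_k'|^r+\Big(\sum_k(a_k'')^2\Big)^{r/2}\Big\}=O(\Delta_r),\qquad r=3,4.
$$

Since $\beta_3=\kappa_3\sum_ka_k^3$, the first claim follows.

(2). Apply Lemma 1 to the weights $a_k/\sqrt v$. As $v\to1$,

$$
\sup_u\big|F_{NT}(u)-G_{\beta_3v^{-3/2}}(u/\sqrt v)\big|=O(\Delta_4).
$$

This is (2) for the exactly standardized statistic. Any polynomial times $\phi$ is bounded, so Taylor's formula in $v$ gives, uniformly in $u$,

$$
G_{\beta_3v^{-3/2}}(u/\sqrt v)=G_{\beta_3}(u)-\frac{v-1}2u\phi(u)+O\big((v-1)^2+|\beta_3||v-1|\big).
$$

Since $\beta_3^2\le\kappa_3^2v\sum_ka_k^4=O(\Delta_4)$, we obtain (3). If $v-1=O(\Delta_4)$, then (3) implies (2). Conversely, (2) and (3) at $u=1$ give $|v-1|\le C\Delta_4+C(v-1)^2$. Hence $v-1=O(\Delta_4)$.

(3). If Assumption 2 fails, there are $z_n\to\infty$ with $z_n^2q(z_n)\to0$, because $q\le2(1-|\psi|)$. Choose integers $T=T_n$ with $T/z_n\to\infty$ and $T^2q(z_n)\to0$. Take the i.i.d. panel with $L_N=N=T$, so that $\Delta_4=T^{-2}$ and $\beta_3=\kappa_3/T$. With $\omega=Tz_n$,

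$$
\big|Ee^{\mathsf i\omega\widetilde S_{NT}}\big|=(1-q(z_n))^{T^2/2}\to1.
$$

So there are phases $\vartheta=\vartheta_n$ with $E\cos(\omega\widetilde S_{NT}-\vartheta)\to1$. Let $h(u)=e^{-u^2/2}\cos(\omega u-\vartheta)$. By Jensen's inequality,

$$
Eh(\widetilde S_{NT})\ge Ee^{-\widetilde S_{NT}^2/2}-E\big[1-\cos(\omega\widetilde S_{NT}-\vartheta)\big]\ge e^{-1/2}-o(1).
$$

On the other hand, $\int h\,dG_{\beta_3}\to0$, since $\omega\to\infty$ and $\beta_3\to0$. Integration by parts gives

$$
e^{-1/2}-o(1)\le\sup|F_{NT}-G_{\beta_3}|\int|h'|\le C\omega\sup|F_{NT}-G_{\beta_3}|.
$$

Hence $\Delta_4^{-1}\sup|F_{NT}-G_{\beta_3}|\ge cT/z_n\to\infty$. ∎

**Proof of Theorem 2.** Divide the $i$th coordinate by $\|\mathbf b_i\|_2$. This preserves rectangles and Assumption 3, so we may suppose that $\mathbf B=(b_{ij})$ has unit rows. Put

$$
\lambda=\log N,\qquad M=(NT/\lambda)^{1/J},\qquad\boldsymbol\xi=T^{-1/2}\sum_{t=1}^T\boldsymbol\varepsilon_t.
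$$

The claimed bound is $O(\lambda^{5/4}T^{-1/4}+M\lambda^{3/2}T^{-1/2})$.

*Step 1: reduction to $\mathbf B\boldsymbol\xi$.* By Lemma A1 and the Marcinkiewicz–Zygmund inequality, the coordinates of $\sum_s\mathbf R_s\boldsymbol\varepsilon_s$ have uniformly bounded $J$th moments. So

$$
\Pr\Big(\Big|\sum_s\mathbf R_s\boldsymbol\varepsilon_s\Big|_\infty>(NT)^{1/J}\Big)\le C/T.
$$

By Lemma A2, dropping this remainder costs at most $CM\lambda^{1/2+1/J}T^{-1/2}+C/T$. It remains to bound $\rho(\mathbf B\boldsymbol\xi)$.

Replace the independent coordinates of $\boldsymbol\xi$ by standard normals, one at a time. Given the other coordinates, the event $\{\mathbf B\boldsymbol\xi\in A\}$ confines the current one to an interval. The Berry–Esseen theorem thus gives $\rho(\mathbf B\boldsymbol\xi)\le CNT^{-1/2}$. This suffices if $N\le T^{1/4}$, so from now on we assume $N>T^{1/4}$.

*Step 2: redrawing the large innovations.* Since $M\to\infty$, we may assume that $M\ge1$ and $\Pr(|\varepsilon|\le M)\ge1/2$. Let $\varepsilon'_{jt}=\varepsilon_{jt}$ if $|\varepsilon_{jt}|\le M$. Otherwise, let $\varepsilon'_{jt}$ be a fresh draw from the law of $\varepsilon$ given $|\varepsilon|\le M$. Put $\varepsilon''_{jt}=\varepsilon_{jt}I(|\varepsilon_{jt}|>M)$.

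Whatever the value of $\varepsilon''_{jt}$, the conditional law of $\varepsilon'_{jt}$ is the same. The arrays $(\varepsilon'_{jt})$ and $(\varepsilon''_{jt})$ are therefore independent. Also, $|\varepsilon_{jt}-\varepsilon'_{jt}|\le2|\varepsilon''_{jt}|$.

Let $m=E\varepsilon'_{11}$ and $\zeta_{jt}=\varepsilon'_{jt}-m$. From $E[|\varepsilon|^rI(|\varepsilon|>M)]\le CM^{r-J}$ for $r=0,1,2$, we get

$$
|m|\le CM^{1-J},\qquad|E\zeta_{11}^2-1|\le CM^{2-J}.
$$

Moreover, $|\zeta_{11}|\le2M$ and $E\zeta_{11}^4\le C$. Set $\xi'_j=T^{-1/2}\sum_{t\le T}\zeta_{jt}$. As $|b_{ij}|\le1$,

$$
|\mathbf B\boldsymbol\xi-\mathbf B\boldsymbol\xi'|_\infty\le V:=T^{-1/2}\sum_{j\in[N],\,t\in[T]}\big(2|\varepsilon''_{jt}|+|m|\big).
$$

The variable $V$ is independent of $\boldsymbol\xi'$, and $EV\le CT^{-1/2}NTM^{1-J}=CM\lambda T^{-1/2}$. Lemma A2 gives

$$
\rho(\mathbf B\boldsymbol\xi)\le\rho(\mathbf B\boldsymbol\xi')+CM\lambda^{3/2}T^{-1/2}.
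$$

*Step 3: embedding.* Take independent Brownian motions $w_1,\dots,w_N$, and embed $(\zeta_{jt})_t$ in $w_j$. This gives stopping times $\theta_j=\sum_{t\le T}\tau_{jt}$ such that $T^{-1/2}(w_j(\theta_j))_j$ has the law of $\boldsymbol\xi'$. For $\tau=\tau_{11}$ and $s\ge0$, Wald's identity and $|w_1(\tau)|\le2M$ give

$$
E(\tau-s)_+=E\big[w_1(\tau)^2-w_1(\tau\wedge s)^2\big]\le4M^2\Pr(\tau>s).
$$

Multiplying by $r(r+1)s^{r-1}$ and integrating over $s$ yields $E\tau^{r+1}\le4M^2(r+1)E\tau^r$. So (A.1) applies with $\nu=E\tau^2\le C$ and $b=4M^2$. Take $x=2\lambda$ there, and note that $T|E\tau-1|\le CTM^{2-J}\le CM^2\lambda$. With probability at least $1-2/N$,

$$
\max_j|\theta_j-T|\le y:=C\big(\sqrt{T\lambda}+M^2\lambda\big). \tag{A.5}
$$

In the joint filtration of the $w_j$, the process

$$
U_i(s)=\sum_jb_{ij}\{w_j(\theta_j\wedge s)-w_j(T\wedge s)\}
$$

is a continuous martingale. Its total quadratic variation is $\sum_jb_{ij}^2|\theta_j-T|$, which is at most $y$ on the event (A.5). Apply (A.2) with $x=2\sqrt{y\lambda}$ and sum over $i$. With probability at least $1-4/N$,

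$$
\max_i\Big|\sum_jb_{ij}\{w_j(\theta_j)-w_j(T)\}\Big|\le2\sqrt{y\lambda}.
$$

The vector $T^{-1/2}\mathbf B(w_j(T))_j$ has the law of $\mathbf g$. Lemma A2 and $N>T^{1/4}$ therefore give

$$
\rho(\mathbf B\boldsymbol\xi')\le C\lambda\sqrt{y/T}+4/N\le C\big(\lambda^{5/4}T^{-1/4}+M\lambda^{3/2}T^{-1/2}\big).
$$

Together with Steps 1 and 2, this proves the theorem. ∎

**Proof of Corollary 1.** We may again take $\|\mathbf b_i\|_2=1$. Let $\mathbf e_i$ be the $i$th coordinate vector. The formulas for $\mathbf R_s$ in Appendix A4 give

$$
\sum_s\|\mathbf R_s^\top\mathbf e_i\|_2^2\le2\sum_{n\ge1}\Big(\sum_{\ell\ge n}\|\mathbf b_{\ell i}\|_2\Big)^2\le8\sum_\ell\ell^2\|\mathbf b_{\ell i}\|_2^2\le C.
$$

The middle step is the dual Hardy inequality (Hardy et al., 1952, Theorem 331). Hence, uniformly in $i$, the weights of $\sum_t(x_{it}-\mu_i)$ have Euclidean norm $\sqrt T+O(1)$, and their fourth powers sum to $O(T)$. Now apply Lemma 1 with $\delta=O(1/T)$, and recall that $\beta^2\le\kappa_3^2\delta$. ∎

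## A4 Proofs of the Preliminary Lemmas

**Proof of Lemma A1.** Collecting the coefficient of $\boldsymbol\varepsilon_s$ in (1) gives

$$
\mathbf R_s=-\sum_{\ell>T-s}\mathbf B_\ell\quad(1\le s\le T),\qquad\mathbf R_s=\sum_{\ell=1-s}^{T-s}\mathbf B_\ell\quad(s\le0).
$$

Each $\mathbf B_\ell$ occurs for at most $\ell$ values of $s$ in each range. The bound follows from the triangle inequality. ∎

**Proof of Lemma A2.** A rectangle other than $\mathbb R^N$ has the form $\{f\le0\}$, where $f$ is the maximum of at most $2N$ functions $\pm x_i-y_k$. The function $f$ is 1-Lipschitz for $|\cdot|_\infty$, and every set $\{f\le u\}$ is a rectangle. We first show that $f(\mathbf g)$ has a density bounded by $C\sqrt{\log N}$.

Write $f(\mathbf g)=\max_k(Z_k-y_k)$, where the $Z_k$ are jointly Gaussian standard normals with correlations $r_{lk}$. Let $k^*$ be the smallest maximizing index. Given $Z_k=y_k+u$, the event $\{k^*=k\}$ says that

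$$
Z_l-r_{lk}Z_k\le y_l-r_{lk}y_k+(1-r_{lk})u\qquad\text{for all }l\ne k,
$$

with strict inequality for $l<k$. The left sides are independent of $Z_k$, and $r_{lk}\le1$. So the conditional probability $\pi_k(u)$ of this event is nondecreasing in $u$. It follows that $f(\mathbf g)$ has density $\sum_k\phi(y_k+u)\pi_k(u)$, and that

$$
\pi_k(u)\{1-\Phi(y_k+u)\}\le\Pr(k^*=k).
$$

Let $b=\sqrt{2\log(2N)}$. The terms of the density with $y_k+u>b$ sum to at most $2N\phi(b)\le1$. For $x\le b$, the Mills ratio bound gives $\phi(x)\le(1+b)\{1-\Phi(x)\}$. The remaining terms therefore sum to at most $(1+b)\sum_k\Pr(k^*=k)=1+b$. This proves the density bound.

Now condition on $V$, which is independent of $\mathbf Y$:

$$
\Pr(f(\mathbf X)\le0)\le p+\Pr(f(\mathbf Y)\le V)\le p+\rho(\mathbf Y)+\Pr(f(\mathbf g)\le0)+C\sqrt{\log N}\,EV.
$$

The lower bound follows in the same way from $\Pr(f(\mathbf X)\le0)\ge\Pr(f(\mathbf Y)\le-V)-p$. ∎
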